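# The Minimax Error of Average-Reward Off-Policy Policy Evaluation with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the reward rate of a policy can be estimated off-policy when linear features represent its differential value function exactly and the density ratio is bounded. We determine the minimax error, including its leading constant. From a trajectory of length $n$, the error is $(1+o(1))(1-1/C)H\ln\rho/\ln n$, where $H$ bounds the rewards and the span of the values, $\rho$ bounds the ratio of action probabilities, and $C$ bounds the density ratio. Importance sampling attains this error without features, so perfect features do not even improve the constant. From independent transitions, the error is $(1+o(1))H\ln\rho/\ln n$. It is attained by a new value-based method that needs no assumption on TD fixed points. When the density ratio is also bounded below, a multi-step version of the method has error of order $1/\ln^2 n$ from a trajectory, again with the optimal constant.

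## 1 Introduction

Policy evaluation in an average-reward Markov Decision Process (MDP) concerns two quantities: the *reward rate* of a target policy and its *differential value function*. In large problems the value function has to be approximated, and the data often come from a different behavior policy. Bootstrapping under these conditions can diverge, a difficulty known as the deadly triad (Sutton & Barto, 2018).

There are two main ways to estimate the reward rate in this setting. Density-ratio-based methods model the ratio between the stationary distributions of the two policies (Liu et al., 2018). Value-based methods model only the differential value function. Zhang et al. (2021) asked whether a convergent value-based method exists and how it would compare with density-ratio-based methods. Their algorithms, Diff-GQ1 and Diff-GQ2, settle convergence. However, these algorithms seek a TD fixed point, which can fail to exist, fail to be unique, or be arbitrarily inaccurate. Their accuracy guarantee therefore needs a matrix inequality that ties the features to the sampling distribution.

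This leaves open how accurate any value-based method can be. In this paper we answer that question under favorable conditions. The features represent the differential value function exactly, the behavior policy is known and mixes quickly, and both the action probability ratio and the density ratio are bounded by constants. Table 1 gives the answer.

| Density ratio $d_\pi/d_\mu$ | $n$ independent transitions | One trajectory of length $n$ |
|---|---|---|
| At most $C$ | $\dfrac{H\ln\rho}{\ln n}$ | $\Big(1-\dfrac1C\Big)\dfrac{H\ln\rho}{\ln n}$ |
| Varies by a factor of at most $\kappa$ | $\dfrac{H\,\Phi(\kappa)}{\ln n}$, for $\kappa\le\rho$ | $\dfrac{2H\,\Phi(\kappa)\ln\rho}{\ln^2 n}$ |

*Table 1. The minimax error for the reward rate, up to a factor $1+o(1)$. The function $\Phi$ is given in (3).*

*No method can guarantee a polynomial rate from value features alone.* This holds with one feature, two actions, and ratios arbitrarily close to 1. If the density ratio is only bounded above, then *importance sampling, which ignores the features, is minimax optimal including the constant*.

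The other three entries are attained by weighting TD errors with exponentials of differences between candidate value functions. If the density ratio is bounded on both sides, *multi-step bootstrapping reduces the error from order $1/\ln n$ to order $1/\ln^2 n$*. We show that this gain requires both the features and the multi-step data.

The closest earlier result is the episodic lower bound of Jia et al. (2024), whose density ratio grows with the horizon. To our knowledge, no matching upper and lower bounds were known for any entry of Table 1.

## 2 Background

We write $\mathrm{sp}(f)\doteq\max f-\min f$ and $\Lambda\doteq\ln n$. We consider an MDP with finitely many states, actions and reward values. Taking action $A$ in state $S$ produces a random reward $R$ and a next state $S'$. The target policy is $\pi$, and $P_\pi$ is its state transition matrix.

**Assumption 2.1.** The chain $P_\pi$ has a single recurrent class.

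Let $d_\pi$ be its stationary distribution. The Bellman equation
$$q_\pi(s,a)=\mathbb E[R-r_\pi+v_\pi(S')\mid s,a],\qquad v_\pi(s)\doteq\sum_a\pi(a|s)q_\pi(s,a),\tag{1}$$
determines the reward rate $r_\pi$. It determines the differential action-value function $q_\pi$ up to an additive constant (Puterman, 1994).

**Assumption 2.2.** $|R|\le H$ and $\mathrm{sp}(q_\pi)\le H$.

**Assumption 2.3.** The behavior policy $\mu$ satisfies $\pi(a|s)\le\rho\,\mu(a|s)$ for all $(s,a)$. From any state, its state distribution after $\tau$ steps is within total variation distance $1/4$ of its stationary distribution $d_\mu$.

The agent has a feature map $x$ of dimension at most $K$.

**Assumption 2.4.** There are $w$ and $c$ such that $q_\pi(s,a)=x(s,a)^\top w+c$ for all $(s,a)$.

**Assumption 2.5.** $d_\pi(s)\le C\,d_\mu(s)$ for all $s$.

We consider two kinds of data. A *trajectory* consists of $n$ consecutive steps of $\mu$ started from $d_\mu$. *Independent transitions* are $n$ i.i.d. tuples $(S,A,R,S',A')$ with $S\sim d_\mu$, $A\sim\mu(\cdot|S)$ and $A'\sim\pi(\cdot|S')$, as in Zhang et al. (2021).

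The minimax error is
$$\mathcal E_n\doteq\inf_{\hat r}\ \sup\ \mathbb E|\hat r-r_\pi|.$$
The supremum is over all problems, of any finite size, that satisfy the assumptions in force. The estimator may use $x$, $\pi$, $\mu$ and the constants in the assumptions, and its computation is unrestricted.

Throughout, $\rho>1$, $C>1$ and $\tau\ge\lceil\ln4/\ln\rho\rceil$ are fixed, $1\le K\le n^{o(1)}$, and $n\to\infty$. Errors scale linearly with $H$, so algorithms and proofs are written for $H=1$.

## 3 Truncated Importance Sampling

We begin with an estimator that uses no features, a form of the partial-history weighting of Hu & Wager (2023). Let $\hat{\mathbb E}$ denote the average over all windows of $k$ steps in the data, indexed by their starting time $t$. Define
$$W_{t,k}\doteq\prod_{i=t}^{t+k-1}\frac{\pi(A_i|S_i)}{\mu(A_i|S_i)},\qquad \hat r_{\rm IS}\doteq\hat{\mathbb E}\Big[\frac{W_{t,k}}k\sum_{i=t}^{t+k-1}R_i\Big].$$
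The bias is of order $1/k$, and the weights have second moment at most $\rho^k$. Windows of length nearly $\ln n/\ln\rho$ are therefore usable. Function approximation is meant to remove this dependence on long products of ratios, but in the worst case it does not.

**Theorem 1.** *Under Assumptions 2.1–2.5, with a trajectory,*
$$\mathcal E_n=(1+o(1))\Big(1-\frac1C\Big)\frac{H\ln\rho}{\ln n}.$$
*The upper bound is attained by $\hat r_{\rm IS}$, clipped to $[-H,H]$, and does not use Assumption 2.4. The lower bound holds with $K=1$, even if $q_\pi$ is known up to its sign.*

The proof is in Section A.2. Here we describe the hard problem, starting with a template shared by all our lower bounds.

**Two-Action Problems.** There is an unknown sign $\sigma\in\{\pm1\}$, and the actions are *go* and *reset*. The target policy always goes, and the behavior policy goes with probability $1/\rho$. Reset gives reward 0 and draws the next state from a fixed distribution $\iota$. Assumption 2.3 then holds.

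Each state has a *tag*. By making many copies of each state, we can ensure that the agent learns nothing from a state's name except its tag (Lemma 2). Each tag has a *height* $h\in[0,1-\epsilon]$, and we arrange that
$$\mathbb E[R+\sigma h(S')\mid s,\text{go}]=\sigma h(s)+\sigma\epsilon\quad\text{for every state }s.\tag{2}$$
The single feature is $x(s,\text{go})\doteq h(s)$ and $x(s,\text{reset})\doteq\mathbb E_\iota h-\epsilon$. By (1) and (2), $r_\pi=\sigma\epsilon$ and $q_\pi=\sigma x$, which has span at most 1.

**Example 1 (A perfect feature that does not help).** Fix a large integer $m$. For $0\le t\le m$, let
$$\epsilon\doteq\frac{1-(1+3/\sqrt m)/C}{m+1},\qquad h_t\doteq1-(m+1-t)\epsilon,\qquad\gamma_t\doteq\frac{h_0}{h_t}.$$
Let $B_\sigma$ be the law of $m$ independent signs with mean $\sigma\epsilon$. Let $Q\doteq\max(B_+,B_-)/Z$, where $Z$ normalizes. Extend both laws to shorter strings by marginalizing. For a string $\omega$ of length $t$, put
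$$M(\omega)\doteq\gamma_tQ(\omega)-\frac{B_\sigma(\omega)}C,\qquad b(\omega)\doteq\frac{Q(\omega,+1)-Q(\omega,-1)}{Q(\omega)}\quad(t<m).$$

The states are a state $\star$, all sign strings of length at most $m$, and rungs $1,\dots,m$ of a ladder. The state $\star$ and all strings share one tag, of height 0. Rung $t$ has its own tag, of height $h_t$. Reset leads to $\star$ with probability $1/C$ and to the empty string otherwise. Go acts as follows.

| From | To | Probability | Reward |
|---|---|---|---|
| $\star$ | $\star$ | 1 | $\pm1$ with mean $\sigma\epsilon$ |
| $\omega$ of length $t<m$ | $(\omega,r)$, for $r=\pm1$ | $M(\omega,r)/M(\omega)$ | $r$ |
| $\omega$ of length $t<m$ | rung $t+1$ | $(\gamma_t-\gamma_{t+1})Q(\omega)/M(\omega)$ | $-h_tb(\omega)/\epsilon$ |
| $\omega$ of length $m$ | $\star$ | 1 | $\sigma\epsilon$ |
| rung $t<m$ | rung $t+1$ | 1 | 0 |
| rung $m$ | $\star$ | 1 | $\sigma$ |

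The target policy reaches $\star$ within $m+1$ steps and stays there. The behavior policy spends at least a fraction $1/C$ of its time in $\star$, so the relevant rewards are observed often. But the agent cannot tell $\star$ from the strings, whose dynamics exactly cancel the dependence on $\sigma$. That dependence appears only after $m+1$ consecutive go actions.

## 4 One-Step Tilted Differential Evaluation

With independent transitions, long importance weights are unavailable, and we use the features. We also consider a two-sided bound on the density ratio, with a fixed $\kappa>1$.

**Assumption 4.1.** For some $y>0$, $\ y\,d_\pi(s)\le d_\mu(s)\le\kappa y\,d_\pi(s)$ for all $s$.

The relevant function of $\kappa$ is the logarithm of Specht's (1960) ratio:
$$\Phi(\kappa)\doteq\xi-1-\ln\xi,\qquad\xi\doteq\frac{\ln\kappa}{\kappa-1}.\tag{3}$$

Suppose two candidates $(v,\bar r)$ and $(v',\bar r')$ both appear to satisfy the Bellman equation. Then $v-v'$ appears to rise by $\bar r-\bar r'$ per step from every state. A bounded function cannot rise from its maximum, but the maximizing state may never be sampled. The next lemma replaces the maximum by an exponential tilt of the sampling distribution.

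**Lemma 1.** *Let $u$ be a function of the state, let $\beta>0$, and let $\nu_\beta\propto d_\mu e^{\beta u}$.*

*(a) Under Assumption 2.3, $\mathbb E_{\nu_\beta}[P_\pi u-u]\le(\ln\rho)/\beta$.*

*(b) Under Assumption 4.1, $\mathbb E_{\nu_\beta}[P_\pi^ku-u]\le\Phi(\kappa)/\beta$ for every $k\ge1$.*

*Proof.* Follow $\pi$ from $S_0$, and let $Y\doteq\beta(u(S_k)-u(S_0))$.

For (a), take $k=1$. Since $d_\mu^\top P_\pi\le\rho\,d_\mu^\top$, Jensen's inequality gives
$$\mathbb E_{\nu_\beta}Y\le\ln\mathbb E_{\nu_\beta}e^Y=\ln\frac{d_\mu^\top P_\pi e^{\beta u}}{d_\mu^\top e^{\beta u}}\le\ln\rho.$$

For (b), let $\nu^\circ\propto d_\pi e^{\beta u}$. Stationarity gives $\mathbb E_{\nu^\circ}e^Y=1$. The Donsker–Varadhan inequality then gives $\mathbb E_{\nu_\beta}Y\le\mathrm{KL}(\nu_\beta\|\nu^\circ)$. The density $d\nu_\beta/d\nu^\circ$ has mean 1 and lies in $[y,\kappa y]$ for some $y\in[1/\kappa,1]$. Bounding $z\ln z$ by its chord on this interval gives
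$$\mathrm{KL}(\nu_\beta\|\nu^\circ)\le\ln y+(1-y)\kappa\xi.\tag{4}$$
The right side is maximized at $y=1/(\kappa\xi)$. Its value there is $\Phi(\kappa)$, because $\kappa\xi=\xi+\ln\kappa$. ∎

**The Algorithm.** Fix a small $\eta>0$. Consider the functions $v(s)=\sum_a\pi(a|s)x(s,a)^\top w+c$ with values in $[0,1]$. Let $\mathcal V$ be a $\Lambda^{-4}$-net of this set in the maximum norm, with $|\mathcal V|\le(3\Lambda^4)^{K+1}$.

A *candidate* is a pair $(v,\bar r)$ with $v\in\mathcal V$ and $\bar r$ in a grid of $[-1,1]$ of mesh $\Lambda^{-4}$. Its $k$-step TD error is
$$\delta_{t,k}(v,\bar r)\doteq\sum_{i=t}^{t+k-1}(R_i-\bar r)+v(S_{t+k})-v(S_t).$$

A *test* is a pair $(k,f)$, where
$$f=\min\{1,e^{\beta u-j}\},\qquad u=v_1-v_2+1,$$
for some $v_1,v_2\in\mathcal V$ and integers $1\le\beta\le\Lambda/\eta$ and $0\le j\le3\Lambda/\eta$. The test is *active* if $\hat{\mathbb E}f(S_t)\ge\theta_k\doteq\rho^kn^{\eta-1}$.

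We discard a candidate if some active test has
$$\big|\hat{\mathbb E}[f(S_t)W_{t,k}\delta_{t,k}(v,\bar r)]\big|>\Lambda^{-2}\,\hat{\mathbb E}f(S_t).$$
The estimate is the midpoint of the smallest and largest surviving $\bar r$, or 0 if none survives. *One-Step Tilted Differential Evaluation* uses only $k=1$, so each transition is its own window.

**Theorem 2.** *Suppose Assumptions 2.1–2.4 hold and the data are independent transitions.*

*(a) With or without Assumption 2.5, $\ \mathcal E_n=(1+o(1))H\ln\rho/\ln n$.*

*(b) With Assumption 4.1 and $\kappa\le\rho$, $\ \mathcal E_n=(1+o(1))H\Phi(\kappa)/\ln n$.*

*The one-step algorithm attains both bounds when $\eta\to0$ slowly enough.*

The upper bounds are proved in Section A.3, and the lower bounds in Sections A.5 and A.6. For $\kappa>\rho$, the error lies between the values in (b) at $\kappa=\rho$ and in (a), so its order is still $1/\ln n$.

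Part (a) does not require knowing $\mu$. Replace states by state-action pairs, use action-value candidates, and omit $W_{t,1}$. The law of $(S',A')$ is at most $\rho$ times that of $(S,A)$, so the same proof applies.

**Approximation Error.** The tilted tests also control the effect of imperfect features, with no condition relating the features to $d_\mu$.

**Proposition 1.** *Suppose Assumptions 2.1–2.3 hold. Let $\zeta$ be the minimum of $\mathrm{sp}(v-v_\pi)$ over representable $v$ with $\mathrm{sp}(v)\le H$. A variant of the one-step algorithm, which does not know $\zeta$, has expected error at most $2\zeta+(2+o(1))H\ln\rho/\ln n$.*

The proof is in Section A.3.

## 5 Multi-Step Tilted Differential Evaluation

The bound in Lemma 1(b) does not grow with $k$, whereas an error in the reward rate accumulates over $k$ steps. *Multi-Step Tilted Differential Evaluation* exploits this by using all tests with $1\le k\le\Lambda/\ln\rho$.

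**Theorem 3.** *Under Assumptions 2.1–2.4 and 4.1, with a trajectory,*
$$\mathcal E_n=(1+o(1))\frac{2H\,\Phi(\kappa)\ln\rho}{\ln^2n}.$$
*The multi-step algorithm attains this bound when $\eta\to0$ slowly enough. The lower bound holds with $K=1$.*

The full proof is in Sections A.4 and A.6.

*Proof (sketch).* A tilt at relative entropy $D$ from $d_\mu$ leaves about $ne^{-D}$ effective samples. These support windows of length $k\approx(\Lambda-D)/\ln\rho$. If two surviving rates differ by $\Delta$, Lemma 1(b) gives $k\Delta\le\Phi(\kappa)/\beta$ up to lower-order terms.

As $\beta$ increases, $dD=\beta\,d(\mathbb E_{\nu_\beta}u)$, and $\mathbb E_{\nu_\beta}u$ can rise by at most 2. Integrating gives $\Delta\Lambda^2/2\le(2+o(1))\Phi(\kappa)\ln\rho$. The lower bound uses a random walk for which these inequalities are nearly tight at every height. ∎

Theorem 2 shows that this rate is impossible with independent transitions. It is also impossible without features.

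**Proposition 2.** *Under Assumptions 2.1–2.3 and 4.1 alone, with a trajectory, $\mathcal E_n=\Theta(H/\ln n)$.*

The proof is in Section A.7.

## 6 Related Work and Discussion

Kolter (2011) showed that off-policy TD fixed points can be arbitrarily poor. Perdomo et al. (2023) and Amortila et al. (2026) analyze linear estimators through the TD matrix. Their bounds give root-$n$ rates on individual problems where that matrix is invertible. Our results show that the constants in such bounds cannot be controlled by $H$, $K$, $\rho$, $C$ and $\tau$.

Wang et al. (2021) and Amortila et al. (2020) proved lower bounds when the data cover the features but the density ratio is not controlled. Foster et al. (2022) obtained hardness with a bounded density ratio, for data that do not form trajectories. Jia et al. (2024) treated episodic evaluation from trajectories and proved a lower bound exponential in the horizon, with a density ratio polynomial in the horizon. Hardness under realizability is thus known in other settings. Our contribution is the exact minimax error for the reward rate, for every constant ratio bound, together with the separations in Table 1.

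We borrow several devices from this literature. Hiding states among random copies follows Foster et al. (2022) and Jia et al. (2024). The counter in Section A.6 adapts the stretching of time steps in the latter paper. Ladders that can be climbed only by following the target policy also appear in the lower bound of Hu & Wager (2023) for partially observed problems. Building tests from pairs of candidates follows Xie & Jiang (2021). The principle that a tilt costs about $e^{\mathrm{KL}}$ samples is made precise by Chatterjee & Diaconis (2018).

Information about the density ratio behaves differently. If the ratio is known, the reward rate is an ordinary weighted mean. Sufficiently accurate models of both the ratio and the value function give root-$n$ rates (Kallus & Uehara, 2022). Van der Laan & Kallus (2026) show that, in discounted problems, a correct model of the ratio suffices without a value model. Theorem 1 rules out a polynomial guarantee of this kind from a correct model of the differential value function. It is a worst-case statement and does not conflict with the experiments of Zhang et al. (2021), which favor value-based methods.

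Our results have two main limitations. First, the hard problems depend on $n$: their state spaces grow, and so does the mixing time of the target policy, which is $O(\ln n)$ in Example 1. A fixed bound on that mixing time permits polynomial rates, whose optimal exponent we do not determine. Second, the tilted algorithms take $n\,\mathrm{polylog}(n)$ operations for fixed $K$, given the net, but their cost is exponential in $K$.

## 7 Conclusion

We determined the minimax error of estimating the reward rate off-policy from features that represent the differential value function. Under an upper bound on the density ratio, such features let independent transitions match the order of error of importance sampling, and they give no first-order benefit once a trajectory is available. Under a two-sided bound, combining them with multi-step returns improves the order from $1/\ln n$ to $1/\ln^2n$. Any polynomial guarantee for a value-based method must therefore rest on further assumptions.

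## A Proofs

We take $H=1$, fix $\eta\in(0,1/10)$, and let $n$ be large. Asymptotic notation in $n$ may depend on $\eta$ and the fixed parameters. Each claimed constant follows by letting $\eta\to0$ after $n\to\infty$.

### A.1 Tools

We use the Bernstein inequality of Paulin (2015) for non-reversible chains, together with his lower bound on the pseudo-spectral gap by half the inverse mixing time. These give an absolute constant $c_0>0$ with the following property. For a stationary finite Markov chain $(X_i)$ with mixing time at most $\tau'\le N$, and a function with $|F|\le B$ and $\mathbb EF^2\le V$,
$$\Pr\Big(\Big|\frac1N\sum_{i=1}^NF(X_i)-\mathbb EF\Big|\ge z\Big)\le2\exp\Big(-\frac{c_0Nz^2}{\tau'(V+Bz)}\Big).\tag{5}$$
The windows of length $k$ in a trajectory form such a chain with $\tau'=\tau+k$. Independent transitions form one with $\tau'=1$.

For a two-action problem, the *tagged data* are the data with every state replaced by its tag.

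**Lemma 2.** *Suppose the problems for $\sigma=\pm1$ have the same states, tags and features, and the features depend only on the tag and the action. Suppose both satisfy the assumptions in force and have $r_\pi=\sigma\epsilon$. If their tagged data are within total variation distance $\alpha$, then $\mathcal E_n\ge(1-\alpha)\epsilon$.*

*Proof.* Replace each state by $N$ copies, and let every transition choose a uniformly random copy of its destination. This preserves the reward rate, the values, the density ratios and all the assumptions. Name each copy by its tag and an index, using a uniformly random bijection within each tag. As functions of the names, the features and policies depend on neither $\sigma$ nor the bijection.

The data contain at most $2n$ state occurrences, counting each state of a trajectory once. A copy repeats with probability at most $2n^2/N$. If none repeats, the indices within each tag are uniformly random and distinct. So the data are within distance $2n^2/N$ of the tagged data with such indices attached.

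The two laws of the data, averaged over the bijection, are therefore within distance $\alpha+4n^2/N$. Since $|\hat r-\epsilon|+|\hat r+\epsilon|\ge2\epsilon$, the average error is at least $\epsilon(1-\alpha-4n^2/N)$. Let $N\to\infty$. ∎

**Lemma 3.** *Call some steps revealing, by a rule that depends only on the tags and actions since the last reset. Suppose the tagged data after a reset, stopped before the outcome of the first revealing step, have a law independent of $\sigma$. If a step of the stationary behavior chain is revealing with probability $o(1/n)$, then the tagged trajectories for the two signs are within total variation distance $o(1)$.*

*Proof.* Extend the stationary trajectory to negative times. With probability $1-\rho^{-n}$, a reset occurs in $[-n,0)$. The time of the first such reset has a law independent of $\sigma$. From then on, couple the two tagged processes so that they agree until a revealing step. Such a step occurs in $[-n,n)$ with probability at most $2n\cdot o(1/n)$. ∎

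### A.2 Proof of Theorem 1

**Upper bound.** Take $k=\lfloor(1-\eta)\Lambda/\ln\rho\rfloor$. Summing (1) over $k$ steps gives
$$\mathbb E\hat r_{\rm IS}=r_\pi+\frac1k\,d_\mu^\top(v_\pi-P_\pi^kv_\pi).$$
By Assumption 2.5, $d_\mu=d_\pi/C+(1-1/C)\nu$ for some distribution $\nu$. The $d_\pi$ part contributes zero, so the bias is at most $(1-1/C)/k$ in absolute value.

Apply (5) with $B=V=\rho^k\le n^{1-\eta}$. The deviation from the mean exceeds $\Lambda^{-2}$ with probability at most $\exp(-n^{\eta/2})$. On that event the clipped estimate has error at most 2. This proves the upper bound.

**Example 1 is well defined.** Let $U$ be the uniform law on $\{\pm1\}^m$. Since $\epsilon\le1/m$,
$$Z-1=\mathrm{TV}(B_+,B_-)\le2\,\mathrm{TV}(B_+,U)\le\sqrt{(1+\epsilon^2)^m-1}\le2/\sqrt m.$$
Also $\gamma_t\ge h_0=(1+3/\sqrt m)/C$ and $Q(\omega)\ge B_\sigma(\omega)/Z$. Hence $M(\omega)>0$. The probabilities of leaving $\omega$ sum to 1 by the definition of $M$.

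Flipping one sign changes $\max(B_+,B_-)$ by a factor of at most $(1+\epsilon)/(1-\epsilon)$. The same is true after summing over continuations, so $|b(\omega)|\le\epsilon$. All rewards therefore lie in $[-1,1]$.

**The assumptions hold.** Equation (2) is immediate at $\star$, at the rungs, and at strings of length $m$. For a string of length $t<m$, use the identities
$$(\gamma_t-\gamma_{t+1})h_t=\gamma_{t+1}\epsilon,\qquad(\gamma_t-\gamma_{t+1})h_{t+1}=\gamma_t\epsilon.$$
They give
$$M(\omega)\,\mathbb E[R]=\gamma_{t+1}Q(\omega)b(\omega)-\frac{\sigma\epsilon B_\sigma(\omega)}C-\gamma_{t+1}Q(\omega)b(\omega),$$
$$M(\omega)\,\mathbb E[h(S')]=\epsilon\gamma_tQ(\omega).$$
Thus $\mathbb E[R+\sigma h(S')]=\sigma\epsilon$, which is (2).

The only recurrent state under $\pi$ is $\star$. The behavior chain is in $\star$ whenever its last reset led there, so $d_\mu(\star)\ge1/C$. Assumptions 2.1–2.5 follow.

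**The sign is hidden.** The empty string has $M=1-1/C$, which is its probability under reset. Consider $t\le m$ go actions after a reset. The probability of keeping the tag of $\star$ and seeing the rewards $\omega$ is
$$B_\sigma(\omega)/C+M(\omega)=\gamma_tQ(\omega).$$
For $t<m$, the probability of seeing $\omega$ and then entering the ladder on the next go is $(\gamma_t-\gamma_{t+1})Q(\omega)$. Neither probability depends on $\sigma$. Nor do the entry reward and the moves up the ladder.

Call a step revealing if it completes $m+1$ consecutive go actions. This has probability $\rho^{-m-1}$. With $m=\lceil\ln(n\Lambda)/\ln\rho\rceil$, Lemmas 2 and 3 give
$$\mathcal E_n\ge(1-o(1))\epsilon=(1-o(1))(1-1/C)\ln\rho/\Lambda.\qquad∎$$

### A.3 Upper Bounds in Theorem 2 and Proof of Proposition 1

Write $\bar f\doteq d_\mu^\top f$, and let $\nu_f\propto fd_\mu$.

**Lemma 4.** *Under Assumptions 2.1–2.4, with probability at least $1-\exp(-n^{\eta/2})$, some candidate with $|\bar r-r_\pi|\le\Lambda^{-4}$ survives, and the following holds. For any survivors $(v,\bar r)$ and $(v',\bar r')$, with $u=v-v'+1$ and $\Delta=\bar r-\bar r'$, every test of the algorithm with $\bar f\ge2\theta_k$ satisfies*
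$$k\Delta\le\mathbb E_{\nu_f}[P_\pi^ku-u]+4\Lambda^{-2}.\tag{6}$$

*Proof.* Fix a test and a candidate, and let $F=f(S_t)W_{t,k}\delta_{t,k}$. Then $|F|\le(2k+1)\rho^k$ and $\mathbb EF^2\le(2k+1)^2\rho^k\bar f$. Apply (5) to $F$ and to $f(S_t)$, with $z=\Lambda^{-3}\max(\bar f,\theta_k)$. Each failure probability is at most $2\exp(-n^\eta/\Lambda^{O(1)})$. There are $\exp(O(K\ln\Lambda))$ pairs of a test and a candidate, and $K\le n^{o(1)}$. So all these deviations are at most $z$ with the stated probability.

On this event, every test with $\bar f\ge2\theta_k$ is active, and every active test has $\bar f\ge\theta_k/2$. Hence both deviations are at most $2\Lambda^{-3}\bar f$ for active tests. By (1),
$$\mathbb EF=\bar f\cdot\Big(\mathbb E_{\nu_f}\big[(P_\pi^k-I)(v-v_\pi)\big]-k(\bar r-r_\pi)\Big).\tag{7}$$

Shift $v_\pi$ into $[0,1]$. The candidate nearest to $(v_\pi,r_\pi)$ has $|\mathbb EF|\le(k+2)\Lambda^{-4}\bar f=O(\Lambda^{-3})\bar f$, so it survives. Every survivor has $|\mathbb EF|\le2\Lambda^{-2}\bar f$ on active tests. Subtracting (7) for two survivors gives (6). ∎

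From now on, take the survivors with the largest and smallest rates, so that $\Delta\ge0$ and $0\le u\le2$. The midpoint has error at most $\Delta/2+\Lambda^{-4}$. The failure event contributes negligibly to the expected error.

**Theorem 2.** Take $k=1$, $\beta=\lfloor(1/2-\eta)\Lambda\rfloor$ and $j=2\beta$. Then $f=e^{\beta(u-2)}$, so $\nu_f=\nu_\beta$ and $\bar f\ge n^{2\eta-1}\ge2\theta_1$. Lemma 1(a) and (6) give $\Delta\le(\ln\rho)/\beta+4\Lambda^{-2}$. The error is therefore at most
$$(1+o(1))\frac{\ln\rho}{(1-2\eta)\Lambda}.$$
Under Assumption 4.1, Lemma 1(b) replaces $\ln\rho$ by $\Phi(\kappa)$. ∎

**Proposition 1.** Use only the tests with these values of $k$, $\beta$ and $j$. Return the rate of a candidate minimizing $\max_f|\hat{\mathbb E}F|/\hat{\mathbb E}f$.

The concentration argument and (7) do not use Assumption 2.4. Each empirical ratio is within $O(\Lambda^{-3})$ of $\mathbb EF/\bar f$. By (7), some candidate with $|\bar r-r_\pi|\le\Lambda^{-4}$ has $\max_f|\mathbb EF|/\bar f\le\zeta+3\Lambda^{-4}$. The minimizer therefore has $\max_f|\mathbb EF|/\bar f\le\zeta+O(\Lambda^{-3})$.

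Subtract (7) for these two candidates and apply Lemma 1(a). Their rates differ by at most $(\ln\rho)/\beta+2\zeta+O(\Lambda^{-3})$. ∎

### A.4 Upper Bound in Theorem 3

Keep $u$ and $\Delta$ as above, and write $\Phi=\Phi(\kappa)$. Define
$$\psi(b)\doteq\ln\big(d_\mu^\top e^{bu}\big),\qquad D(b)\doteq b\psi'(b)-\psi(b).$$
The function $\psi$ is convex, with $\psi(0)=0$ and $0\le\psi'\le2$. For $b\ge0$, we have $0\le D(b)\le2b$ and $D'(b)=b\psi''(b)\ge0$.

Fix a real $b\in[b_0,b_1]\doteq[\eta\Lambda,\Lambda/\eta]$. All estimates below are uniform in $b$. Put
$$\beta=\lfloor b-\sqrt\Lambda\rfloor,\qquad z=\psi'(b)+\Lambda^{-1/4},\qquad j=\lceil\beta z\rceil,\qquad f=\min\{1,e^{\beta u-j}\}.$$
Markov's inequality and convexity give
$$\nu_\beta(u>z)\le\exp\big(\psi(b)-\psi(\beta)-(b-\beta)z\big)\le\exp(-\Lambda^{1/4}).$$
We have $f\le e^{\beta u-j}$, with equality on $\{u\le z\}$. Hence $\mathrm{TV}(\nu_f,\nu_\beta)\le\exp(-\Lambda^{1/4})$. Using $\psi(\beta)\ge\psi(b)-2(b-\beta)$, we also get
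$$\bar f\ge\tfrac12e^{\psi(\beta)-j}\ge\exp(-D(b)-o(\Lambda)).$$

Let $L\doteq(1-3\eta)\Lambda$. If $D(b)<L$, take $k=\lceil(L-D(b))/\ln\rho\rceil$. Then $(k,f)$ is one of the tests, and $\bar f\ge2\theta_k$. By (6) and Lemma 1(b),
$$k\Delta\le\Phi/\beta+5\Lambda^{-2}\le(1+\eta)\Phi/b.$$
With $\Gamma\doteq(1+\eta)\Phi\ln\rho$, we conclude that
$$\Delta\,(L-D(b))_+\le\Gamma/b\qquad\text{for all }b\in[b_0,b_1].\tag{8}$$

Multiply (8) by $D'(b)=b\psi''(b)$ and integrate:
$$\frac\Delta2\Big[(L-D(b_0))_+^2-(L-D(b_1))_+^2\Big]\le\Gamma\big(\psi'(b_1)-\psi'(b_0)\big)\le2\Gamma.$$
At the left endpoint, $L-D(b_0)\ge(1-5\eta)\Lambda$. At the right endpoint, (8) gives $\Delta(L-D(b_1))_+^2\le L\Gamma/b_1\le\eta\Gamma$. Therefore
$$\frac\Delta2\le\frac{(2+\eta/2)(1+\eta)}{(1-5\eta)^2}\cdot\frac{\Phi\ln\rho}{\Lambda^2}.\qquad∎$$

### A.5 Lower Bound in Theorem 2(a)

Take two states $\star$ and $\circ$ with a common tag of height 0, and rungs $1,\dots,m$ with distinct tags. Reset leads to $\star$ with probability $1/C$ and to $\circ$ otherwise. Under go:

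- the state $\star$ stays in place;
- the state $\circ$ stays or moves to rung 1, each with probability $1/2$;
- rung $t<m$ moves to rung $t+1$, and rung $m$ moves to $\star$.

As before, $d_\pi(\star)=1$ and $d_\mu(\star)\ge1/C$. Let $\lambda\doteq d_\mu(\star)/d_\mu(\circ)$. It is bounded independently of $m$, because $d_\mu(\circ)\ge(1-1/\rho)(1-1/C)$. Put $\epsilon=1/(m+2\lambda+2)$, and give rung $t$ the height $(2\lambda+1+t)\epsilon$.

Under go, staying at $\star$ gives reward $\pm1$ with mean $\sigma\epsilon$. Staying at $\circ$ gives reward $\pm1$ with mean $-2\lambda\sigma\epsilon$. Leaving rung $m$ gives reward $\sigma$, and all other rewards are 0. Equation (2) holds at $\circ$ because $-\lambda\sigma\epsilon+(\lambda+1)\sigma\epsilon=\sigma\epsilon$, and it is immediate elsewhere.

Given that a sampled go transition starts and ends at the common tag, its reward is $\pm1$ with mean proportional to
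$$d_\mu(\star)\sigma\epsilon-d_\mu(\circ)\lambda\sigma\epsilon=0.$$
The law of a tagged transition thus depends on $\sigma$ only at rung $m$, which has probability at most $\rho^{-m}$. With $m=\lceil\ln(n\Lambda)/\ln\rho\rceil$, Lemma 2 gives $\mathcal E_n\ge(1-o(1))\ln\rho/\Lambda$. ∎

### A.6 Lower Bounds in Theorems 2(b) and 3

**A random walk.** Choose $a_+,a_->0$ with $a_++a_-=\ln\kappa$ and $a_+/a_-$ rational. Define distributions $p$ and $\tilde p$ on $\{+,-\}$ by
$$p_+e^{a_+}+p_-e^{-a_-}=1,\qquad\tilde p_+=p_+e^{a_+},\qquad\tilde p_-=p_-e^{-a_-}.$$
Let $\phi\doteq\tilde p_+a_+-\tilde p_-a_-=\mathrm{KL}(\tilde p\|p)$. A two-valued density gives equality in (4), here with $y=e^{-a_-}$. By continuity, we can fix $a_\pm$ so that $\phi\ge(1-\eta)\Phi(\kappa)$.

Let $\Lambda_1=(1+\eta)\Lambda+O(1)$ be a point of the lattice generated by $a_+$ and $a_-$. From level $y$, the walk moves to
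$$y^+\doteq\min(y+a_+,\Lambda_1)\quad\text{or}\quad y^-\doteq\max(y-a_-,0),$$
with probabilities $p_+$ and $p_-$. Keep the $O(\Lambda)$ levels reachable from 0, and let $\nu$ be the stationary distribution.

We claim that $\nu(y)\le e^{-y}$. Started from 0, the walk is dominated by the walk without the upper barrier. At any fixed time, that walk has the law of the running maximum of the walk with no barriers. The exponential of this last walk is a martingale, so Doob's inequality bounds the tail at $y$ by $e^{-y}$. Averaging over time proves the claim.

Call a level *high* if $y>\Lambda_1-a_+$. There are $O(1)$ high levels.

**The MDP.** We will choose an increasing concave function $g$, positive integers $k(y)$, and $\epsilon$. At levels that are not high, define
$$G(y)\doteq\tilde p_+g(y^+)+\tilde p_-g(y^-)-g(y),\qquad\lambda(y)\doteq\frac{k(y)\epsilon}{G(y)}.$$
At high levels, set $k(y)=1$ and $\lambda(y)=1/2$.

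A state is a triple $(y,i,\omega)$, with a counter $0\le i<k(y)$ and a direction $\omega\in\{+,-\}$. Its tag is $(y,i)$, and its height is $g(y)+i\epsilon$.

If $i<k(y)-1$, go increments the counter and gives reward 0. If $i=k(y)-1$, go makes a *turn*:

- With probability $\lambda(y)$, the level becomes $y^\omega$ and the reward is 0.
- Otherwise the level stays at $y$, and the reward is $\pm1$ with mean $\sigma c(y,\omega)/(1-\lambda(y))$, where
$$c(y,\omega)\doteq k(y)\epsilon-\lambda(y)\big(g(y^\omega)-g(y)\big).$$

After a turn, the counter is 0 and a new direction is drawn from $p$. The definition of $c$ makes (2) hold.

Both parameter choices below satisfy, for a constant $\lambda_0>0$,
$$0\le g\le1-\eta,\qquad g'=O(1/\Lambda),\qquad k(y)\epsilon=O(1/\Lambda),\qquad\lambda_0\le\lambda(y)\le1-\eta\tag{9}$$
on $[0,\Lambda_1]$. For large $n$, the heights then lie in $[0,1-\epsilon]$ and the reward means lie in $[-1,1]$.

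The target chain is irreducible, with $d_\pi(y,i,\omega)\propto p_\omega\nu(y)/\lambda(y)$. The normalizing sum is at least 1, so
$$d_\pi(y,i)\le e^{-y}/\lambda_0.\tag{10}$$
Let $\tilde d$ be $d_\pi$ with $p_\omega$ replaced by $\tilde p_\omega$. Since $d_\pi$ is stationary,
$$e^{-a_-}d_\pi^\top\le\tilde d^\top P_\pi^t\le e^{a_+}d_\pi^\top\qquad\text{for all }t\ge0.\tag{11}$$

At a level that is not high, $\sum_\omega\tilde p_\omega c(y,\omega)=0$, and the probability of staying does not depend on $\omega$. This gives the following property.

> (P) If the direction has law $\tilde p$ and the level is not high, then the reward and next tag of a turn have a joint law independent of $\sigma$.

**Theorem 2(b).** Take
$$k(y)=1,\qquad g(y)=\frac{(1-\eta)y}{\Lambda_1},\qquad\epsilon=\frac{(1-\eta)^2\phi}{\Lambda_1}.$$
Then $\phi g'\le G(y)\le a_+g'$, so (9) holds. Let
$$\iota^\top=\frac{\tilde d^\top-\rho^{-1}\tilde d^\top P_\pi}{1-\rho^{-1}}.$$
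This is a distribution, because (11) gives $\tilde d^\top P_\pi\le\kappa\tilde d^\top\le\rho\tilde d^\top$. With this reset distribution, $d_\mu=\tilde d$, so Assumption 4.1 holds.

By (P), a tagged transition depends on $\sigma$ only at high levels. By (10) and (11), these have probability $O(e^{-\Lambda_1})=o(1/n)$. Lemma 2 gives
$$\mathcal E_n\ge(1-o(1))\frac{(1-\eta)^3}{1+\eta}\cdot\frac{\Phi(\kappa)}\Lambda.\qquad∎$$

**Theorem 3.** Let $\Lambda_2\doteq(1+2\eta)\Lambda$. Take
$$g(y)=(1-\eta)\Big[1-\Big(1-\frac y{\Lambda_2}\Big)^2\Big],\qquad\epsilon=\frac{2(1-\eta)^3\phi\ln\rho}{\Lambda_2^2},$$
and let $k(y)=\lceil(\Lambda_2-y)/\ln\rho\rceil$ at levels that are not high.

Here $g'(y)=2(1-\eta)(\Lambda_2-y)/\Lambda_2^2$, which is $\Theta(1/\Lambda)$ uniformly on $[0,\Lambda_1]$. Taylor expansion and concavity give
$$\phi g'(y)-O(\Lambda^{-2})\le G(y)\le a_+g'(y),$$
where the barrier at 0 can only increase $G$. Also $k(y)\epsilon=(1+o(1))(1-\eta)^2\phi g'(y)$ at levels that are not high. Hence (9) holds.

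Take $\iota=\tilde d$. Then $d_\mu^\top$ is a mixture of the distributions $\tilde d^\top P_\pi^t$, so Assumption 4.1 follows from (11).

Call a turn revealing if it occurs at a high level or is not the first turn since the last reset. Before the first turn, the direction has law $\tilde p$ given the tagged data. All go steps other than turns have deterministic tags and rewards. By (P), the tagged data are therefore independent of $\sigma$ until a revealing turn.

Turns at high levels have probability $O(e^{-\Lambda_1})$. Any other revealing turn, at level $y$, completes $k(y)$ consecutive go actions starting from the tag $(y,0)$. By (10) and (11), this has probability at most
$$d_\mu(y,0)\,\rho^{-k(y)}\le\frac{e^{a_+}}{\lambda_0}\,e^{-y}\,e^{-(\Lambda_2-y)}=O(e^{-\Lambda_2}).$$
Summing over the $O(\Lambda)$ levels, a step is revealing with probability $o(1/n)$. Lemmas 2 and 3 give
$$\mathcal E_n\ge(1-o(1))\frac{(1-\eta)^4}{(1+2\eta)^2}\cdot\frac{2\Phi(\kappa)\ln\rho}{\Lambda^2}.\qquad∎$$

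### A.7 Proof of Proposition 2

Assumption 4.1 implies Assumption 2.5 with $C=\kappa$, so importance sampling gives the upper bound.

For the lower bound, let $\lambda=(\kappa-1)/(\kappa+1)$. Take states $(i,\omega)$ with $0\le i<m$ and $\omega=\pm1$. The tag is $i$, and the features are zero. For $i<m-1$, go increments $i$ and gives reward 0. At $i=m-1$, go gives reward $\sigma\omega/4$, sets $i=0$, and draws a new $\omega$ with mean $\lambda$. Reset draws a uniformly random state.

Then $r_\pi=\sigma\lambda/(4m)$ and $v_\pi(i,\omega)=\sigma\omega/4+ir_\pi$, so $\mathrm{sp}(q_\pi)\le1$. The ratio $\iota/d_\pi$ lies in $[1/(1+\lambda),1/(1-\lambda)]$. As in (11), so does $d_\mu/d_\pi$, and Assumption 4.1 holds.

The first nonzero reward after a reset has a uniformly random sign for both values of $\sigma$. Any later one before the next reset requires $m$ consecutive go actions, and we call these steps revealing. With $m=\lceil\ln(n\Lambda)/\ln\rho\rceil$, Lemmas 2 and 3 give $\mathcal E_n\ge(1-o(1))\lambda\ln\rho/(4\Lambda)$. ∎
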